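# Envelopes of L∞ Layers and Their Worst-Case Probability of False Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract:** The L∞ layer fitted with $q$ regressors to $N$ independent and identically distributed observations has mean probability of false prediction $(q+1)/(N+1)$, and the tail of this probability is a binomial sum with $q+1$ terms. We determine how far these figures can be lowered when a tolerance is fixed in advance. The predictor is the envelope of all layers of that half-width which contain the data, and no prediction is issued if there is no such layer. The tolerance need not be a correct noise bound. The mean is then at most $\sqrt{(q+1)/(2\pi(N+1)(N-q))}$, and at levels above $(q+1)/(N+1)$ the tail is at most the last term of the binomial sum. Both bounds are exact suprema for the model $y=x^T\beta$. With $q-1$ in place of $q$, they are lower bounds on the worst case for every nondegenerate choice of regressors. At smaller levels, for $y=x^T\beta$ and $N\to\infty$, we find the worst-case tail up to a universal constant. The upper bounds extend to the loss of feasibility in convex scenario programs.

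*Keywords:* L∞ regression; Probability of false prediction; Set-membership prediction; Scenario approach; Lower bounds.

## 1. INTRODUCTION

Let $y\in\mathbb R$ be modelled as $f(x)^T\beta$, where $f:\mathbb R^p\to\mathbb R^q$ is a measurable vector of regressors and $\beta\in\mathbb R^q$. The observations $(x_i,y_i)$, $i=1,2,\dots$, are independent, with a common probability $\mathbf{Pr}$ that has a density. We write $\mathbf P$ and $\mathbf E$ for probability and expectation over the whole sequence, and $r_i(\beta)=y_i-f(x_i)^T\beta$ for the residuals. For $N\ge q+1$, the L∞ fit solves

$$h^*=\min_\beta\ \max_{i=1,\dots,N}|r_i(\beta)|.$$

The L∞ layer is the strip of half-width $h^*$ around the fitted model. Denote by $\eta$ the probability of its complement, and put

$$b_{n,j}(v)=\binom nj v^j(1-v)^{n-j},\qquad B(v)=\sum_{j=0}^q b_{N,j}(v),\qquad \bar v=\frac{q+1}{N+1}.$$

Garatti and Campi [2009] proved, under Condition 1 below, that for every $\mathbf{Pr}$

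$$\mathbf P\{\eta>\varepsilon\}=B(\varepsilon),\qquad \mathbf E[\eta]=\bar v. \tag{1}$$

Being an identity, (1) can be improved only by changing the predictor.

Suppose that the user fixes a tolerance $t>0$ before seeing the data, and discards the model class if $h^*>t$. The admissible parameters after $n$ observations form the set

$$\Theta_n=\{\beta:\ |r_i(\beta)|\le t,\ i=1,\dots,n\}.$$

If $h^*\le t$, that is, if $\Theta_N\ne\emptyset$, the most cautious prediction compatible with the tolerance is the interval

$$\Big[\min_{\beta\in\Theta_N}f(x)^T\beta-t,\ \max_{\beta\in\Theta_N}f(x)^T\beta+t\Big].$$

These intervals sweep out the union of all layers of half-width $t$ that contain the data. We call this union the *envelope*. It is the usual predictor of set-membership identification, see Milanese and Vicino [1991]. Its probability of false prediction is

$$\zeta=\begin{cases}\mathbf{Pr}\{(x,y)\text{ lies outside the envelope}\},& h^*\le t,\\ 0\quad\text{(no prediction is issued)},&h^*>t.\end{cases}$$

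If $t$ is a correct noise bound, then $\zeta=0$. We make no such assumption, so $\zeta$ measures the risk of relying on a bound that the data have not yet falsified.

When issued, the envelope contains the L∞ layer. Hence $\zeta\le\eta$, and (1) gives upper bounds for $\zeta$. To our knowledge, these are the best distribution-free bounds stated so far. They belong to the theory of Campi and Garatti [2008], which was extended to possibly infeasible programs by Calafiore [2010] and developed for layers by Garatti, Campi and Carè [2019]. Recent exact worst-case results, such as those of Calafiore [2026], concern the risk of a decision of given complexity, and again produce full binomial sums.

### 1.1 Results of this paper

Under the assumptions of (1), we prove the following.

1. The worst-case mean of $\zeta$ is asymptotic to $\sqrt{q/(2\pi N(N-q))}$ as $q$ and $N-q$ grow, whatever the regressors. For $f(x)=x$ we find it exactly, for every $N$ and $q$.
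2. For $\varepsilon\ge\bar v$, the sum $B(\varepsilon)$ can be replaced by its last term $b_{N,q}(\varepsilon)$. For $f(x)=x$, no smaller bound is valid.
3. For $f(x)=x$, $0<k\le q+1$ and $N\to\infty$, the worst-case probability that $\zeta>k/N$ has exact order $\min\{1,\sqrt q/k\}$.

The lower bounds apply to every predictor that, whenever $h^*\le t$, returns a subset of the envelope. They therefore limit what any use of the admissible layers can achieve. The upper bounds come from an exact law: given the false prediction probability of the last surviving layer, the time at which the tolerance is falsified is negative binomial.

Several ideas have earlier sources. Conditioning on the active constraints is standard in scenario theory. Wagner and Welzl [2001] and Hayakawa, Lyons and Oberhauser [2023] use similar conditioning to study when a random convex hull captures a point. The sequence $\mathbf P\{\Theta_n\neq\emptyset\}$ is a continuous counterpart of the $f$-vector of a family of convex sets, which obeys Eckhoff's conditions (Kalai [1984]). We expect that our bounds on the mean could also be derived from those conditions. The tail of $\zeta$ concerns the number of extensions of each individual subfamily, which the $f$-vector does not record. A square-root bound of a similar kind holds for monotone decision trees (O'Donnell and Servedio [2007]). The construction for item 3 adapts the random monotone functions of Talagrand [1996].

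## 2. MAIN RESULTS

### 2.1 The last surviving model

We use the same nondegeneracy condition as Garatti and Campi [2009].

**Condition 1.** For every $\beta\neq0$, the set $\{x:f(x)^T\beta=0\}$ has Lebesgue measure zero. ∗

Condition 1 and the existence of a density are assumed everywhere except in Theorem 5. They imply that, with probability one,

- **(G1)** any $q$ of the vectors $f(x_i)$ are linearly independent;
- **(G2)** no $\beta$ satisfies $|r_i(\beta)|=t$ for $q+1$ distinct indexes.

Indeed, a new vector $f(x_i)$ falls in a given proper subspace with probability zero, which gives (G1). For each choice of signs, $q$ equations $r_i(\beta)=\pm t$ determine $\beta$, and a further observation has residual $\pm t$ there with probability zero. This gives (G2).

For a finite index set $J$, let $\Theta_J=\{\beta:|r_i(\beta)|\le t,\ i\in J\}$. By (G1), this set is nonempty if $|J|\le q$ and compact if $|J|\ge q$. Call $i$ *active* at $\beta$ if $|r_i(\beta)|=t$.

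**Proposition 1.** Assume (G1) and (G2). Let $\Theta_J\neq\emptyset$ and $\Theta_{J\cup\{m\}}=\emptyset$. Then $|r_m|$ has a unique minimizer $\hat\beta$ on $\Theta_J$. The set $I\subseteq J$ of indexes active at $\hat\beta$ has exactly $q$ elements. Moreover, $\hat\beta$ is the unique minimizer of $|r_m|$ on $\Theta_I$, and $\Theta_{I\cup\{m\}}=\emptyset$. ∗

**Proof.** Necessarily $|J|\ge q$, so a minimizer $\hat\beta$ exists. By convexity, there is a sign $s$ such that $sr_m>t$ on $\Theta_J$. For $i\in I$, let $s_i$ be the sign of $r_i(\hat\beta)$. Linear programming optimality gives multipliers $\lambda_i\ge0$ with

$$sf(x_m)+\sum_{i\in I}\lambda_is_if(x_i)=0.$$

By (G1), at least $q$ multipliers are positive, and by (G2), $|I|\le q$. So $|I|=q$ and all multipliers are positive. For every $\beta$,

$$sr_m(\beta)-sr_m(\hat\beta)=\sum_{i\in I}\lambda_i\big(t-s_ir_i(\beta)\big).$$

On $\Theta_I$ the right-hand side is nonnegative, and by (G1) it vanishes only at $\hat\beta$. Since $\Theta_J\subseteq\Theta_I$ and $sr_m(\hat\beta)>t$, all the claims follow. ∗

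Let $T=\min\{n:\Theta_n=\emptyset\}$ be the *falsification time*, with $T=\infty$ if there is no such $n$. Almost surely $T\ge q+1$. A new observation lies outside the envelope exactly when it leaves no admissible parameter, so

$$\zeta=\mathbf P\{T=N+1\mid (x_1,y_1),\dots,(x_N,y_N)\}. \tag{2}$$

When $T<\infty$, the *last surviving model* $\beta^\circ$ is the minimizer of $|r_T|$ on $\Theta_{T-1}$. Finally, put

$$V(\beta)=\mathbf{Pr}\{|y-f(x)^T\beta|>t\},\qquad g_{n,j}(v)=v\,b_{n,j}(v).$$

The function $g_{n,j}$ increases up to $v=(j+1)/(n+1)$ and decreases afterwards.

### 2.2 Probability distribution of ζ

All the theorems are proved in Section 3.

**Theorem 1.** Let $\Pi(A)=\mathbf P\{T<\infty,\ V(\beta^\circ)\in A\}$ for Borel sets $A\subseteq[0,1]$. Then $\Pi(\{0\})=0$ and

$$\mathbf P\{T=n+1,\ V(\beta^\circ)\in A\}=\int_A g_{n,q}(v)\,\Pi(\mathrm dv),\qquad n\ge q. \tag{3}$$

∗

Thus, given $T<\infty$ and $V(\beta^\circ)=v$, the time $T$ is distributed as the time of the $(q+1)$-th success in independent trials with success probability $v$. The regressors, the tolerance and $\mathbf{Pr}$ enter only through $\Pi$.

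**Theorem 2.** For $N\ge q+1$,

$$\mathbf E[\zeta]\le g_{N,q}(\bar v)\le\sqrt{\frac{q+1}{2\pi(N+1)(N-q)}}, \tag{4}$$

$$\mathbf P\{\zeta>\varepsilon\}\le\begin{cases}\dbinom Nq\varepsilon^q(1-\varepsilon)^{N-q},&\bar v\le\varepsilon<1,\\[2mm] g_{N,q}(\bar v)/\varepsilon,&0<\varepsilon<\bar v.\end{cases} \tag{5}$$

Moreover, if $v\in[0,1]$ is defined by $B(v)=\mathbf P\{h^*\le t\}$, then

$$\mathbf E[\zeta]\le g_{N,q}(v). \tag{6}$$

∗

The gain over (1) is not explained by the option of issuing no prediction. If a prediction is issued with probability at least $1/2$, the conditional mean of $\zeta$ is at most twice the bound (4). The L∞ layer, in contrast, gains nothing from this conditioning. Among $N+1$ observations, exactly $q+1$ lower the optimal cost when removed (Garatti and Campi [2009], Lemma 1). By exchangeability,

$$\mathbf E\big[(1-\eta)\mathbf 1_{\{h^*\le t\}}\big]=(1-\bar v)\,\mathbf P\{\Theta_{N+1}\ne\emptyset\}\le(1-\bar v)\,\mathbf P\{h^*\le t\}.$$

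Hence $\mathbf E[\eta\mid h^*\le t]\ge\bar v$ whenever this conditional mean is defined. The gain is paid for in width: at inputs where the data say little about $f(x)^T\beta$, the envelope may be much wider than $2t$.

We turn to lower bounds. A vector $u$ is an *essential value* of $f$ if $\{x:\|f(x)-u\|<\delta\}$ has positive Lebesgue measure for every $\delta>0$. Suprema are taken over all probabilities with a density, for fixed $f$ and $t$.

**Theorem 3.** Let $d=q$ if $0$ is an essential value of $f$, as it is for $f(x)=x$, and let $d=q-1$ otherwise. For $N\ge q+1$ and $0<\varepsilon<1$,

$$\sup_{\mathbf{Pr}}\mathbf P\{\zeta>\varepsilon\}\ge b_{N,d}(\varepsilon),\qquad \sup_{\mathbf{Pr}}\mathbf E[\zeta]\ge g_{N,d}\Big(\frac{d+1}{N+1}\Big). \tag{7}$$

If $d=q$, the first inequality in (4) and the first line of (5) therefore give the exact suprema. In that case, for each $v\in(0,1)$, the pair $(\mathbf P\{h^*\le t\},\mathbf E[\zeta])$ can also be made arbitrarily close to $(B(v),g_{N,q}(v))$. ∗

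Stirling's formula applied to (4) and (7) gives item 1 of Section 1.1.

Below $\bar v$, the bound (5) is just Markov's inequality, and one might expect a much faster decay. The next theorem rules this out. For $p=q$ and $f(x)=x$, define

$$W_q(k)=\liminf_{N\to\infty}\ \sup_{\mathbf{Pr}}\mathbf P\{\zeta>k/N\}.$$

By (4), $W_q(k)\le\sqrt{(q+1)/(2\pi)}\,/k$, and the same holds for the upper limit.

**Theorem 4.** There are universal positive constants $A$, $\gamma$ and $c<1/2$ such that, for all $q\ge1$,

$$W_q(k)\ge\frac{0.8}{k}\sqrt{\frac q{2\pi}}\qquad\text{if } A\sqrt q\le k\le\gamma q, \tag{8}$$

$$W_q(k)\ge c\,\min\{1,\sqrt q/k\}\qquad\text{if } 0<k\le q+1. \tag{9}$$

∗

We do not know the best constant in (8), and the construction may need $N$ to be very large compared with $q$.

For $k\ge q+1$, Theorems 2 and 3 give $W_q(k)=e^{-k}k^q/q!$, which lies between $e^{-k}$ and $2^qe^{-k/2}$. Together with (4) and (9), this shows that for $0<\alpha<c$,

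$$\inf\{k:W_q(k)\le\alpha\}\asymp\min\Big\{\frac{\sqrt q}{\alpha},\ q+\ln\frac1\alpha\Big\},$$

where $\asymp$ means equality up to universal factors. The second entry is the order provided by (1). So, in this limit, the guarantee improves by a factor of order $\sqrt q$ at a fixed confidence $1-\alpha$. Once $\alpha\le1/\sqrt q$, it improves by at most a constant factor.

The main upper bounds need only convexity.

**Theorem 5.** Let $z_1,z_2,\dots$ be independent with an arbitrary common law. Let $D\subseteq\mathbb R^q$ be nonempty, closed and convex. Let $\ell(\beta,z)$ be real-valued, convex in $\beta\in\mathbb R^q$ and measurable in $z$. Put $\Theta_n=\{\beta\in D:\ell(\beta,z_i)\le0,\ i\le n\}$ and

$$\zeta=\mathbf P\{\Theta_N\ne\emptyset,\ \Theta_{N+1}=\emptyset\mid z_1,\dots,z_N\}.$$

Then (4) and (5) hold for $N\ge q+1$. ∗

### 2.3 An example

Take $N=250$ and $q=7$, as in the example of Garatti and Campi [2009]. The following rounded values hold for every tolerance fixed in advance.

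| | L∞ layer (exact law) | Envelope (upper bound) |
|---|---|---|
| Mean | 0.032 | 0.0046 |
| Tail at $\varepsilon=0.03$ | 0.52 | 0.16 |
| Tail at $\varepsilon=0.04$ | 0.21 | 0.090 |
| Tail at $\varepsilon=0.1$ | $1.1\cdot10^{-5}$ | $8.5\cdot10^{-6}$ |

For the polynomial and trigonometric regressors of that example, Theorems 2 and 3 place the worst-case mean between $0.0042$ and $0.0046$. The last row shows how little can be gained at very high confidence.

## 3. PROOFS OF THE THEOREMS

### 3.1 Proof of Theorem 1

Fix $n\ge q$. For a $q$-element set $I\subseteq\{1,\dots,n\}$ with $\Theta_{I\cup\{n+1\}}=\emptyset$, let $\beta_I$ be the minimizer of $|r_{n+1}|$ on $\Theta_I$. Consider the events

$$F_I=\{\Theta_{I\cup\{n+1\}}=\emptyset\ \text{ and }\ \beta_I\in\Theta_n\}.$$

We claim that, up to a null set, they partition $\{T=n+1\}$, and that $\beta^\circ=\beta_I$ on $F_I$.

If $T=n+1$, Proposition 1 shows that $F_I$ occurs when $I$ is the active set of $\beta^\circ$. Conversely, suppose that $F_I$ occurs. Then $\Theta_n\neq\emptyset$ and $\Theta_{n+1}=\emptyset$. Since $\beta_I\in\Theta_n\subseteq\Theta_I$, we have $\beta_I=\beta^\circ$. Proposition 1 with $J=I$ shows that all indexes of $I$ are active, so $I$ is the active set of $\beta^\circ$. This proves the claim.

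Define $\nu(A)=\mathbf P\{T=q+1,\ V(\beta^\circ)\in A\}$. Given the observations indexed by $I\cup\{n+1\}$, the other $n-q$ constraints hold at $\beta_I$ with probability $(1-V(\beta_I))^{n-q}$. Summing over $I$ gives

$$\mathbf P\{T=n+1,\ V(\beta^\circ)\in A\}=\binom nq\int_A(1-v)^{n-q}\,\nu(\mathrm dv). \tag{10}$$

The measure $\nu$ does not depend on $n$, and the events on the left are disjoint for different $n$. Also,

$$\sum_{n\ge q}\binom nq(1-v)^{n-q}=v^{-(q+1)},$$

with value $+\infty$ at $v=0$. Summing (10) over $n$ therefore gives $\nu(\{0\})=\Pi(\{0\})=0$ and $\Pi(\mathrm dv)=v^{-(q+1)}\nu(\mathrm dv)$. Substitution in (10) yields (3). □

### 3.2 Proof of Theorem 2

On $\{T=N+1\}$ we have $\beta^\circ\in\Theta_N$. The layer around $\beta^\circ$ is then part of the envelope, so $\zeta\le V(\beta^\circ)$. For $0\le\varepsilon<1$, (2) and (3) give

$$\begin{aligned}\mathbf E[\zeta\mathbf 1_{\{\zeta>\varepsilon\}}]&=\mathbf P\{T=N+1,\ \zeta>\varepsilon\}\\&\le\mathbf P\{T=N+1,\ V(\beta^\circ)>\varepsilon\}\\&\le\max_{v\ge\varepsilon}g_{N,q}(v)=g_{N,q}(\max\{\varepsilon,\bar v\}),\end{aligned} \tag{11}$$

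because $\Pi$ has mass at most one. The left-hand side is at least $\varepsilon\,\mathbf P\{\zeta>\varepsilon\}$, which proves (5).

Taking $\varepsilon=0$ gives the first inequality in (4). The second follows from $g_{N,q}(\bar v)=\bar v\,b_{N+1,q+1}(\bar v)$ and the Stirling bound

$$b_{n,j}(j/n)\le\sqrt{\frac{n}{2\pi j(n-j)}},\qquad 0<j<n.$$

For (6), complete $\Pi$ to a probability $\tilde\Pi$ by placing the mass $\mathbf P\{T=\infty\}$ at $0$. For $v>0$ we have $\sum_{n\ge N}g_{n,q}(v)=B(v)$, since both sides are the probability of at most $q$ successes in $N$ trials. As $B(0)=1$ and $g_{N,q}(0)=0$,

$$\mathbf P\{h^*\le t\}=\int B\,\mathrm d\tilde\Pi,\qquad \mathbf E[\zeta]=\int g_{N,q}\,\mathrm d\tilde\Pi.$$

The function $B$ is strictly decreasing, and

$$\frac{g_{N,q}'(v)}{B'(v)}=\frac{(N+1)v-(q+1)}{N-q}$$

is increasing. Hence $g_{N,q}\circ B^{-1}$ is concave, and (6) follows from Jensen's inequality. □

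### 3.3 Proof of Theorem 3

Choose an essential value $u$ of $f$, with $u=0$ if possible. One exists: take any point in the support of the law of $f(x)$ for a Gaussian $x$. Choose also a set $X$ of finite positive measure on which $\|f\|\le M$, for some finite $M$.

Fix $v\in(0,1)$ and parameters $\delta,L>0$. Let $\mathbf{Pr}$ be a mixture of two types of observation, each with independent $x$ and $y$.

- *Ordinary*, with probability $1-v$: $x$ is uniform on a set of finite positive measure where $\|f(x)-u\|<\delta$, and $y$ is uniform on $[-t/2,t/2]$.
- *Wild*, with probability $v$: $x$ is uniform on $X$, and $y$ is uniform on $[-L,L]$.

Let $K$ be the number of wild observations among the first $N$.

*Step 1. For fixed $L$, $\mathbf P\{K\le d,\ \Theta_N=\emptyset\}\to0$ as $\delta\to0$.*

If $K\le d$, the wild regressor vectors, together with $u$ when $u\ne0$, are almost surely linearly independent. Let $\beta$ be the minimum-norm vector that interpolates the wild observations and satisfies $u^T\beta=0$. Its law does not depend on $\delta$. It belongs to $\Theta_N$ as soon as $\delta\|\beta\|\le t/2$, which proves the claim.

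*Step 2. Fix the types of $n\ge q+1$ observations, at least $d+1$ of them wild. For small $\delta$, the conditional probability that $\Theta_n\ne\emptyset$ is at most $C/L$, where $C$ is independent of $\delta$ and $L$.*

Suppose first that there are at least $q+1$ wild observations, and select $q+1$ of them. Their inputs determine coefficients with $\sum a_if(x_i)=0$ and $\sum|a_i|=1$. If $\Theta_n\neq\emptyset$, then $|\sum a_iy_i|\le t$. Some $|a_i|$ is at least $1/(q+1)$. Conditioning on everything except the corresponding $y_i$ bounds the probability by $(q+1)t/L$.

Otherwise $u\ne0$, and there are exactly $q$ wild observations and at least one ordinary one, say $(x',y')$. Write $f(x')=\sum a_if(x_i)$ in the basis of the wild regressor vectors. For $\delta\le\|u\|/2$, we have $\|a\|_1\ge\|u\|/(2M)$. If $\Theta_n\ne\emptyset$, then

$$\Big|\sum a_iy_i\Big|\le t\|a\|_1+\frac{3t}2.$$

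The same conditioning bounds the probability by $qt(1+3M/\|u\|)/L$.

*Step 3. Conclusion.*

Let $L\to\infty$, with $\delta=\delta(L)\to0$ so fast that the probability in Step 1 tends to zero. Let $\xi$ be the probability that $\Theta_{N+1}\ne\emptyset$, given the first $N$ observations and given that the next one is wild. Step 2 yields

$$\mathbf E[\xi\mathbf 1_{\{K=d\}}]\le C/L.$$

Whenever $\Theta_N\ne\emptyset$, we have $\zeta\ge v(1-\xi)$. Consequently, for every $\varepsilon<v$,

$$\liminf\mathbf P\{\zeta>\varepsilon\}\ge b_{N,d}(v),\qquad\liminf\mathbf E[\zeta]\ge g_{N,d}(v).$$

Letting $v\downarrow\varepsilon$ in the first inequality and taking $v=(d+1)/(N+1)$ in the second proves (7).

If $d=q$, Steps 1 and 2 also give $\mathbf P\{h^*\le t\}\to\mathbf P\{K\le q\}=B(v)$. Then (6) and continuity imply $\mathbf E[\zeta]\to g_{N,q}(v)$. □

### 3.4 Proof of Theorem 4

We first encode a family of sets in a regression problem.

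**Lemma 1.** Let $C_1,\dots,C_m$ be subsets of $\{1,\dots,q\}$ of size $w\ge1$, not necessarily distinct, and let $a>0$. Let the random set $Z$ contain each index independently with probability $e^{-a}$. For $0<k<aw$,

$$W_q(k)\ge\mathbf P\{C_j\subseteq Z\text{ for exactly one }j\}.$$

∗

**Proof.** Let $Q\subseteq[0,1]^q$ be the convex hull of the indicator vectors of the sets $C_j$. It is a bounded intersection of finitely many half-spaces. Each half-space can be replaced by a slab of positive width that lies in it and contains $Q$. After scaling, each slab has the form $\{\beta:|y-x^T\beta|\le t\}$. We thus obtain finitely many *common* data points whose admissible set is $Q$. Their inputs span $\mathbb R^q$, because $Q$ is nonempty and bounded.

For $i=1,\dots,q$, add the *rare* point $(x,y)=(2te_i,-t)$, where $e_i$ is the $i$-th unit vector. It imposes $-1\le\beta_i\le0$, which on $Q$ means $\beta_i=0$.

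For $S\subseteq\{1,\dots,q\}$, let $h(S)$ be the L∞ cost of all common points together with the rare points whose index is not in $S$. A convex combination of nonnegative vectors vanishes outside $S$ exactly when every vector with positive weight does. Hence

$$h(S)\le t\iff C_j\subseteq S\text{ for some }j. \tag{12}$$

Next we make (12) stable under perturbations. Choose $t'>t$ smaller than all the values $h(S)$ that exceed $t$, and multiply all data points by $t/t'$. Each cost is now strictly below or strictly above $t$, according to (12).

Replace each point by the uniform law on a ball of radius $\delta$ around it. This changes a residual at $\beta$ by at most $\delta(1+\|\beta\|)$. The largest absolute residual of the common points is at least $\kappa\|\beta\|-\kappa'$, for some $\kappa,\kappa'>0$. For $\delta\le\kappa/2$, therefore, only $\beta$ in a fixed bounded set can be admissible, and there the perturbation is uniformly small. It follows that, for small $\delta$, the criterion (12) applies to every sample that contains all common types and misses exactly the rare types in $S$.

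Give each rare type probability $a/N$, and divide the remaining mass equally among the common types. As $N\to\infty$, all common types are observed with probability tending to one, and the set of missing rare types converges in law to $Z$.

Suppose that all common types are observed and that exactly one $C_j$ lies in the missing set. Then $\Theta_N\ne\emptyset$, while a new observation of any type $i\in C_j$ leaves no admissible parameter. Thus $\zeta\ge aw/N>k/N$. ∗

To prove (8), consider any sequence of pairs $(q,k)$ with $k/\sqrt q\to\infty$ and $k/q\to0$. Set

$$\rho=\tfrac15,\quad a=\ln5,\quad w=\lfloor k/a\rfloor+1,\quad s_0=\lfloor\rho q\rfloor,\quad p_s=\binom sw\Big/\binom qw,\quad m=\lceil1/p_{s_0}\rceil.$$

Draw $C_1,\dots,C_m$ independently and uniformly among the $w$-element sets. Averaging Lemma 1 over this choice gives

$$W_q(k)\ge\sum_s b_{q,s}(\rho)\,mp_s(1-p_s)^{m-1}. \tag{13}$$

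Put $\Delta=w/(\rho q)$, which tends to zero. Fix $R>0$ and keep only the terms for which $\tau_s=(s-s_0)\Delta$ lies in $[-R,R]$. The following estimates are uniform over these terms.

First, $|s-s_0|=O(q/w)=o(\sqrt q)$. By Stirling's formula,

$$b_{q,s}(\rho)=\frac{1+o(1)}{\sqrt{2\pi q\rho(1-\rho)}}.$$

Second,

$$\ln\frac{p_{s+1}}{p_s}=\ln\frac{s+1}{s+1-w}=\Delta(1+o(1)).$$

Since $p_{s_0}\le\rho^w\to0$, we have $m\to\infty$ and $mp_{s_0}\to1$. Therefore $mp_s=e^{\tau_s}+o(1)$, and

$$mp_s(1-p_s)^{m-1}=e^{\tau_s}\exp(-e^{\tau_s})+o(1).$$

The retained part of (13) is thus a Riemann sum, equal to

$$\frac{1+o(1)}{\Delta\sqrt{2\pi q\rho(1-\rho)}}\int_{-R}^Re^\tau\exp(-e^\tau)\,\mathrm d\tau.$$

The integral tends to $1$ as $R\to\infty$. Since $k/w\to a$, along the sequence

$$\liminf\frac{k\,W_q(k)}{\sqrt{q/(2\pi)}}\ge a\sqrt{\frac\rho{1-\rho}}=\frac{\ln5}2>0.8.$$

If (8) failed with $A=n$ and $\gamma=1/n$ for every $n$, the failing pairs would contradict this inequality. This proves (8).

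For (9), note that $W_q$ is nonincreasing. By Theorem 3 and Stirling's formula, every $k\le q+1$ satisfies

$$W_q(k)\ge e^{-(q+1)}\frac{(q+1)^q}{q!}\ge\frac{c_1}{\sqrt q},$$

with a universal $c_1>0$. This gives (9) when $k>\gamma q$, and also when $q<(A/\gamma)^2$. In the remaining cases, apply (8) at $\max\{k,A\sqrt q\}$. □

### 3.5 Proof of Theorem 5

It suffices to establish the bound on $\mathbf E[\zeta\mathbf 1_{\{\zeta>\varepsilon\}}]$ in (11). Suppose first that $D$ lies in the ball of radius $R$ about the origin. For $\sigma>0$, replace the constraint functions by

$$\ell_i(\beta)=\ell(\beta,z_i)+\sigma(\|\beta\|^2-R^2-U_i),$$

where the $U_i$ are independent and uniform on $[0,1]$, and independent of the $z_i$. These functions are strictly convex, and $\mathbf P\{\ell_i(\beta)=0\}=0$ for each fixed $\beta$. Define $\Theta_J$ and $T$ for the perturbed constraints, and let $V(\beta)=\mathbf P\{\ell_1(\beta)>0\}$.

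Fix $n$. For $I\subseteq\{1,\dots,n\}$ with $\Theta_I\ne\emptyset$, let $\beta_I$ be the unique minimizer of $\ell_{n+1}$ on $\Theta_I$. On $\{T=n+1\}$, let $\beta^\circ$ be its minimizer on $\Theta_n$.

The convex sets $\Theta_{\{i\}}$, $i\le n$, and $\{\beta\in D:\ell_{n+1}(\beta)<\ell_{n+1}(\beta^\circ)\}$ have no common point. By Helly's theorem, some $q+1$ or fewer of them have none, and the last set must be among these. Hence $\beta^\circ=\beta_I$ for some $I$ with $|I|\le q$.

Take such an $I$ minimal. All its constraints are active, since an inactive one could be dropped by convexity. Almost surely no other constraint is active at $\beta_I$, by independence. Thus the active set of $\beta^\circ$ has at most $q$ elements and determines $\beta^\circ$.

Up to a null set, "$T=n+1$ with active set $I$" is therefore the intersection of two events:

- $\Theta_I\ne\emptyset$, all constraints of $I$ are active at $\beta_I$, and $\ell_{n+1}(\beta_I)>0$;
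- the other $n-|I|$ constraints hold at $\beta_I$.

The first depends only on the observations indexed by $I\cup\{n+1\}$. The computation of Section 3.1 now applies separately to each size $j=|I|$. It gives measures $\Pi_0,\dots,\Pi_q$, of total mass at most one, such that

$$\mathbf P\{T=N+1,\ V(\beta^\circ)>\varepsilon\}=\sum_{j=0}^q\int_{(\varepsilon,1]}g_{N,j}\,\mathrm d\Pi_j.$$

For $j<q$, the maximum of $g_{N,j}$ on $[\varepsilon,1]$ is attained at some $v\ge(j+1)/(N+1)$. At that point,

$$\frac{g_{N,j+1}(v)}{g_{N,j}(v)}=\frac{(N-j)v}{(j+1)(1-v)}\ge1.$$

These maxima are thus nondecreasing in $j$. Since again $\zeta\le V(\beta^\circ)$ on $\{T=N+1\}$, (11) holds for the perturbed problem.

As $\sigma\downarrow0$, the perturbed feasible sets decrease to the original ones. By compactness, the indicators that they are nonempty converge. Dominated convergence shows that the perturbed $\zeta$ converges pointwise to the original one. The map $s\mapsto s\mathbf 1_{\{s>\varepsilon\}}$ is lower semicontinuous, so Fatou's lemma preserves the bound.

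For unbounded $D$, intersect it with balls of radius $R\to\infty$. The indicators again converge pointwise, and the same argument completes the proof. □
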